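\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry,mathtools,hyperref,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{setting}[lemma]{Setting}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Tb}{\overline{\mathbb{T}}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{A short proof of a maximum principle for discrete-time mean-field
stochastic control problems with Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this paper, we give a short proof of the first-order necessary
condition of Ahmadova and Mahmudov for discrete-time stochastic control problems
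of mean-field type. The horizon is finite and the control sets are convex. The
coefficients and costs are globally Lipschitz, and are differentiable in the
state and its mean along the optimal pair. The proof never differentiates the
state with respect to the control, so it has no variational equation. It consists
of an exact identity for the cost, a pathwise Lipschitz bound and one passage to
the limit. The noise only needs bounded conditional first absolute moments. We
restore a step-size factor that is missing from the adjoint equation in the
original statement, and we show by an example that this correction is necessary.
\end{abstract}

\tableofcontents

\section{Introduction}

A maximum principle replaces an optimization over a whole time interval by a
condition at each instant. Its discrete-time theory goes back to Rozonoer
\cite{rozonoer}. In discrete time an optimal control need not maximize the
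Hamiltonian unless the system has some convexity, as in the theorem of Halkin
\cite{halkin}. If only the control set is convex, the appropriate conclusion is a
variational inequality for the Hamiltonian.

For discrete-time systems with multiplicative noise, necessary conditions were
obtained by Lin and Zhang \cite{lin} and by Wu and Zhang \cite{wuzhang}. In a
mean-field problem the data also depend on the expectation, or on the law, of the
state. We refer to Andersson and Djehiche \cite{andersson} for continuous time,
and to Dong, Nie and Wu \cite{dong} for discrete time. Our subject is the main
theorem of Ahmadova and Mahmudov \cite[Theorem 2]{am}.

We compare our argument with three existing proofs:
\begin{itemize}
\item In \cite{am}, the adjoint equation is solved through a fundamental matrix
(Lemma 4 there) and the perturbed state is estimated in mean square (Lemma 6). A
variational equation is then introduced, and its solution is shown to approximate
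the perturbation of the state to first order (Lemma 7). The cost is expanded in
terms of this solution (Lemma 8), which is finally eliminated by duality.
\item Han and Li \cite{hanli} recently treated dependence on the full law, with
fractional noise and costs of quadratic growth. We do not consider these
extensions. Their proof follows the same route: a variational equation, its
convergence (Lemma 3 there), the derivative of the cost, and duality.
\item For systems without mean-field terms, Jourani and Silva \cite{jourani}
obtain the adjoint process as a Lagrange multiplier. This rests on their theory
of metric regularity for G\^ateaux differentiable maps between
infinite-dimensional spaces.
\end{itemize}

The purpose of this paper is to prove the theorem with neither a linearized state
equation nor a multiplier theorem. The main points are the following:
\begin{itemize}
\item We subtract from the Hamiltonian its linear part in the pair formed by the
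state and its mean. Up to a sign and a constant, the cost of \emph{every}
admissible control is the expected sum of the resulting functions.
\item These functions are stationary at the optimal state, path by path. A
displacement of the state of order $\varepsilon$ therefore contributes
$o(\varepsilon)$, and we never need to know its direction. The variational
equation, its error estimate and the expansion of the cost through it all
disappear. The proof works even when the state has no first variation
(Remark \ref{rem:novar}).
\item Several hypotheses of \cite{am} are not used: continuity of derivatives,
convexity of the image of the control set, and independence, centering and higher
moments of the noise.
\end{itemize}

The underlying idea is classical, and we do not claim it. Comparing two costs
through the Hamiltonian is Rozonoer's increment method \cite{rozonoer}, and the
identity we use is of Krotov's type \cite{krotov}, with a linear auxiliary
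function. For deterministic discrete systems see also \cite{mardanov} and the
estimate of Li and Hao \cite[Theorem 2]{lihao}, which assumes two derivatives in
the state. For a stochastic use of the method see \cite{mansimov}. Ito, Kunisch
and Peichl \cite{ikp} likewise differentiate a cost, in shape optimization, using
only Lipschitz dependence of the state. The same summation by parts is standard
in proofs of \emph{sufficiency}, including that of \cite[Section 6]{am}. Our
contribution is to obtain the mean-field necessary condition from it, with a
pathwise bound in place of moment estimates for remainders.

The paper is organized as follows. Section \ref{sec:setting} fixes the framework
and Section \ref{sec:main} states the theorem. Sections \ref{sec:bsde} and
\ref{sec:proof} contain the entire proof. As by-products, Section \ref{sec:suff}
reads off a sufficient condition under concavity from the same identity, and
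Section \ref{sec:app} solves a consumption problem which shows that a misprint in
\cite{am} has to be corrected.

\section{Mathematical description}\label{sec:setting}

We work throughout in the following framework.

\begin{setting}\label{setting}
Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and
inner product. Vectors and gradients are columns, and $A^{\intercal}$ is the
transpose of a matrix $A$. Fix $h>0$ and an integer $N\geq1$, and put
\[
t_k=t_0+kh,\qquad \T=\{t_0,\dots,t_N\},\qquad \Tb=\T\cup\{t_{N+1}\}.
\]
Let $(\Omega,\F,\mathbb{P})$ be a complete probability space with a filtration
$(\F_t)_{t\in\Tb}$. For $t\in\T$ and $j=1,\dots,d$, let $w_h^j(t)$ be a real
$\F_{t+h}$-measurable random variable. Assume that, for some constant $c$,
\begin{equation}\label{w}
\E\{|w_h^j(t)|\mid\F_t\}\leq c\quad\text{a.s.}
\end{equation}
\end{setting}

By \eqref{w}, the product $Yw_h^j(t)$ is integrable whenever $Y$ is integrable
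and $\F_t$-measurable. Relations between random variables are understood almost
surely. A process is called bounded if it is bounded by a nonrandom constant.

\section{Statement of main results}\label{sec:main}

We write $z=(x,y)\in\R^{2n}$, where $x$ stands for the state and $y$ for its
mean. Let $f,\sigma^j:\T\times\R^{2n}\times\R^r\to\R^n$,
$l:\T\times\R^{2n}\times\R^r\to\R$ and $\varphi:\R^{2n}\to\R$. The controlled
system is
\begin{equation}\label{state}
\begin{cases}
x(t+h)=x(t)+hf(t,z(t),u(t))
+\sum\limits_{j=1}^d\sigma^j(t,z(t),u(t))\,w_h^j(t),\quad t\in\T,\\
x(t_0)=\xi\in\R^n,
\end{cases}
\end{equation}
where $z(t)\coloneqq(x(t),\E x(t))$, and the cost is
\begin{equation}\label{cost}
\J(u)=\E\varphi(z(t_{N+1}))+\E\sum_{t\in\T}l(t,z(t),u(t)).
\end{equation}
Given nonempty sets $\cU(t)\subset\R^r$, the admissible controls are
\[
\mathfrak{U}_{ad}=\{u:\ u(t)\in L^2(\Omega,\F_t,\R^r)\text{ and }
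u(t)\in\cU(t)\text{ for all }t\in\T\}.
\]

\noindent\textbf{Problem.} Find $\wh u\in\mathfrak{U}_{ad}$ such that
$\J(\wh u)\leq\J(u)$ for all $u\in\mathfrak{U}_{ad}$.

\medskip
An admissible control and its state form an admissible pair, which is called
optimal if the control solves this problem. We impose the following assumptions
on the data and on a given admissible pair $(\wh x,\wh u)$, with
$\wh z(t)=(\wh x(t),\E\wh x(t))$.

\begin{description}
\item[(B1)] For some $L$, the function $\varphi$ is $L$-Lipschitz and each
$\psi\in\{f,\sigma^1,\dots,\sigma^d,l\}$ satisfies, for all arguments,
\[
\|\psi(t,z_1,v_1)-\psi(t,z_2,v_2)\|\leq L(\|z_1-z_2\|+\|v_1-v_2\|).
\]
\item[(B2)] Almost surely, $\varphi$ is differentiable at $\wh z(t_{N+1})$, and
$z\mapsto\psi(t,z,\wh u(t))$ is differentiable at $\wh z(t)$ for each such $\psi$
and each $t\in\T$.
\item[(B3)] Each $\cU(t)$ is convex.
\end{description}

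The partial derivatives in (B2) are denoted by $\wh\psi_x[t]$ and $\wh\psi_y[t]$.
By (B1) the data grow at most linearly. Hence \eqref{w} and induction show that
the state of any admissible control is adapted and integrable, and that its cost
is finite.

\begin{theorem}\label{thm:main}
In Setting \ref{setting}, let $(\wh x,\wh u)$ be an optimal pair and let
(B1)--(B3) hold. Then the backward equation
\begin{equation}\label{bse}
\left\{
\begin{aligned}
p(t)&=(I+h\wh f_x^{\intercal}[t])\,\E\{p(t+h)\mid\F_t\}
+h\,\E\{\wh f_y^{\intercal}[t]\,p(t+h)\}\\
&\quad+\sum_{j=1}^d\Big((\wh\sigma^j_x[t])^{\intercal}q^j(t)
+\E\{(\wh\sigma^j_y[t])^{\intercal}q^j(t)\}\Big)-\wh l_x[t]-\E\wh l_y[t],\\
q^j(t)&=\E\{p(t+h)\,w_h^j(t)\mid\F_t\},\qquad t\in\T,\\
p(t_{N+1})&=-\varphi_x(\wh z(t_{N+1}))-\E\varphi_y(\wh z(t_{N+1}))
\end{aligned}
\right.
\end{equation}
has a unique solution $(p,q^1,\dots,q^d)$, which is adapted and bounded. Define
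\begin{equation}\label{ham}
\begin{aligned}
\cH(t,z,v)\coloneqq{}&\big\langle\E\{p(t+h)\mid\F_t\},hf(t,z,v)\big\rangle\\
&+\sum_{j=1}^d\big\langle q^j(t),\sigma^j(t,z,v)\big\rangle-l(t,z,v)
\end{aligned}
\end{equation}
and $H(t,v)\coloneqq\cH(t,\wh z(t),v)$. Then, for every $t\in\T$ and
$v\in\cU(t)$,
\begin{equation}\label{dini}
\liminf_{\varepsilon\downarrow0}
\frac{H(t,\wh u(t)+\varepsilon(v-\wh u(t)))-H(t,\wh u(t))}{\varepsilon}\leq0
\quad\text{a.s.}
\end{equation}
In particular, if $H(t,\cdot)$ is a.s.\ differentiable at $\wh u(t)$, then a.s.
\begin{equation}\label{max}
\langle H_u(t,\wh u(t)),v-\wh u(t)\rangle\leq0\quad\text{for all }v\in\cU(t).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
The conclusions of \cite[Theorem 2]{am} are the solvability of the adjoint
equation and the inequality \eqref{max}. We check that Theorem \ref{thm:main}
contains that result, once one misprint is corrected.

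(i) In \cite{am}, the noise consists of the increments of an adapted sequence and
satisfies $\E\{w_h^j(t)^2\mid\F_t\}=h$. So \eqref{w} holds with $c=\sqrt h$. The
equation for $\E x$ listed there is the expectation of \eqref{state}. Assumptions
(A1) and (A3) there give (B1) and (B3). Assumption (A4), convexity of the image
of $\cU(t)$ under $(f,\sigma^1,\dots,\sigma^d,l)$, is not needed.

(ii) Assumption (A2) of \cite{am} says that the $x$-derivatives of the data exist
and are Lipschitz in all variables. The statement there also involves the
$y$-derivatives and $H_u$ along the optimal pair, so it presupposes that they
exist. Nothing more is required for (B2). Indeed, for each of the data, including
$\varphi$, we have at the optimal point
\begin{align*}
\psi(x+a,y+b)-\psi(x,y+b)&=\psi_x(x,y)a+O\big(\|a\|(\|a\|+\|b\|)\big),\\
\psi(x,y+b)-\psi(x,y)&=\psi_y(x,y)b+o(\|b\|),
\end{align*}
where the derivatives act as linear maps. Adding the two lines gives (B2).

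(iii) In \cite[equation (3)]{am}, the term
$\E\{\wh f_y^{\intercal}[t]p(t+h)\}$ is printed without the factor $h$. The
factor is present in the duality computation of \cite[Section 5.1]{am}. For $h=1$
the two equations coincide. For every $h\neq1$ the statement without the factor
is false, as Section \ref{sec:app} shows.
\end{remark}

\section{Backward stochastic difference equations}\label{sec:bsde}

In this section we solve \eqref{bse} and write it in terms of $\cH$. To treat the
terminal time like the others, we set
\[
\cH(t_{N+1},z,v)\coloneqq-\varphi(z),\qquad p(t_{N+1}+h)\coloneqq0.
\]
Control arguments at time $t_{N+1}$ are to be ignored. For $t\in\Tb$, let
$\wh\cH_z[t]=(\wh\cH_x[t],\wh\cH_y[t])$ be the gradient of
$\cH(t,\cdot,\wh u(t))$ at $\wh z(t)$.

\begin{lemma}\label{lem:adjoint}
Let (B1) and (B2) hold for an admissible pair $(\wh x,\wh u)$. Then \eqref{bse}
has a unique solution, which is adapted and bounded. The functions
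$\cH(t,\cdot,\cdot)$ are Lipschitz with a nonrandom constant $K$, and
\begin{equation}\label{bseH}
p(t)-\E\{p(t+h)\mid\F_t\}=\wh\cH_x[t]+\E\wh\cH_y[t],\qquad t\in\Tb.
\end{equation}
\end{lemma}

\begin{proof}
The derivatives in (B2) are limits of difference quotients, so they are adapted
and bounded by $L$. Thus $p(t_{N+1})$ is bounded and $\F_{t_{N+1}}$-measurable.
If $p(t+h)$ is bounded, then \eqref{bse} defines first $q^j(t)$ and then $p(t)$
explicitly. Both are $\F_t$-measurable, and both are bounded by \eqref{w}. The
Lipschitz property now follows from (B1). Finally, \eqref{bseH} restates
\eqref{bse}, since
$\E\{\wh f_y^{\intercal}[t]p(t+h)\}
=\E\{\wh f_y^{\intercal}[t]\,\E\{p(t+h)\mid\F_t\}\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix $\theta\in\T$ and $v\in\cU(\theta)$, and let $\varepsilon$ run through the
sequence $1,\frac12,\frac13,\dots$. Put
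\[
Q_\varepsilon\coloneqq
\frac{H(\theta,\wh u(\theta)+\varepsilon(v-\wh u(\theta)))
-H(\theta,\wh u(\theta))}{\varepsilon},\qquad
A\coloneqq\Big\{\liminf_{\varepsilon\to0}Q_\varepsilon>0\Big\}\in\F_\theta.
\]
For \eqref{dini} it suffices to show that $\mathbb{P}(A)=0$. We perturb the
control only at time $\theta$ and only on $A$:
\[
u^\varepsilon\coloneqq\wh u+\varepsilon\eta,\qquad
\eta(\theta)\coloneqq\mathbf{1}_A\,(v-\wh u(\theta)),\qquad
\eta(t)\coloneqq0\quad(t\neq\theta).
\]
This control is admissible by (B3). Let $x^\varepsilon$ be its state and
$z^\varepsilon=(x^\varepsilon,\E x^\varepsilon)$. Since the control is unchanged
before $\theta$, we have $z^\varepsilon(\theta)=\wh z(\theta)$.

\begin{lemma}\label{lem:bound}
There are integrable random variables $M(t)$, not depending on $\varepsilon$,
such that $\|z^\varepsilon(t)-\wh z(t)\|\leq\varepsilon M(t)$ for all $t\in\Tb$.
\end{lemma}

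\begin{proof}
Starting from $m(t_0)=0$, define $M(t)=m(t)+\E m(t)$ and
\[
m(t+h)=m(t)+L\Big(h+\sum_{j=1}^d|w_h^j(t)|\Big)\big(M(t)+\|\eta(t)\|\big).
\]
These variables are adapted, and they are integrable by \eqref{w}. The bound
$\|x^\varepsilon(t)-\wh x(t)\|\leq\varepsilon m(t)$ holds at $t_0$. If it holds
at $t$, then $\|z^\varepsilon(t)-\wh z(t)\|\leq\varepsilon M(t)$, and so it holds
at $t+h$ by \eqref{state} and (B1).
\end{proof}

\subsection{Duality analysis}

We pair $p$ with the state itself. For $t\in\Tb$, define
\[
R(t,z,v)\coloneqq\cH(t,z,v)-\langle\wh\cH_z[t],z\rangle.
\]
By construction, almost surely,
\begin{equation}\label{flat}
R(t,\cdot,\wh u(t))\text{ is $2K$-Lipschitz and has derivative zero at }\wh z(t).
\end{equation}

\begin{lemma}\label{lem:identity}
Under the assumptions of Lemma \ref{lem:adjoint}, every admissible pair $(x,u)$
satisfies
\begin{equation}\label{identity}
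\J(u)=-\E\langle p(t_0),\xi\rangle-\sum_{t\in\Tb}\E R(t,z(t),u(t)).
\end{equation}
\end{lemma}

\begin{proof}
All terms below are integrable, because $p$ and $q^j$ are bounded. The
coefficients in \eqref{state} are $\F_t$-measurable, so \eqref{ham} and the
definition of $q^j$ give
\[
\E\cH(t,z(t),u(t))=\E\langle p(t+h),x(t+h)-x(t)\rangle-\E l(t,z(t),u(t)),
\quad t\in\T.
\]
Since $\E\langle\wh\cH_y[t],\E x(t)\rangle=\E\langle\E\wh\cH_y[t],x(t)\rangle$,
equation \eqref{bseH} gives
\[
\E\langle\wh\cH_z[t],z(t)\rangle=\E\langle p(t)-p(t+h),x(t)\rangle,
\quad t\in\Tb.
\]
Hence, with $s(t)=\E\langle p(t),x(t)\rangle$,
\[
\E R(t,z(t),u(t))=
\begin{cases}
s(t+h)-s(t)-\E l(t,z(t),u(t)),& t\in\T,\\
-s(t)-\E\varphi(z(t)),& t=t_{N+1}.
\end{cases}
\]
The sum over $t\in\Tb$ equals $-s(t_0)-\J(u)$.
\end{proof}

We can now finish the proof of Theorem \ref{thm:main}. By optimality and
\eqref{identity},
\[
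0\geq\frac{\J(\wh u)-\J(u^\varepsilon)}{\varepsilon}
=\sum_{t\in\Tb}\E\,
\frac{R(t,z^\varepsilon(t),u^\varepsilon(t))-R(t,\wh z(t),\wh u(t))}{\varepsilon}.
\]
For $t\neq\theta$ the control is unchanged. By \eqref{flat} and Lemma
\ref{lem:bound}, the quotient tends to zero a.s.\ and is at most $2KM(t)$ in
absolute value. Its expectation tends to zero by dominated convergence.

For $t=\theta$ the state is unchanged, and the quotient equals
$\mathbf{1}_AQ_\varepsilon$. As $|Q_\varepsilon|\leq K\|v-\wh u(\theta)\|$, which
is integrable, Fatou's lemma yields
\[
\E\Big\{\mathbf{1}_A\liminf_{\varepsilon\to0}Q_\varepsilon\Big\}
\leq\liminf_{\varepsilon\to0}\E\{\mathbf{1}_AQ_\varepsilon\}\leq0.
\]
The integrand on the left is strictly positive on $A$. Thus $\mathbb{P}(A)=0$,
which proves \eqref{dini}. When $H_u$ exists, apply \eqref{dini} to a countable
dense set of points of $\cU(t)$; then \eqref{max} follows by continuity in $v$.
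\qed

\begin{remark}\label{rem:novar}
The first variation of the state is not implicit in this proof, since it need not
exist. Let $n=r=1$ and $\cU(t)=[-1,1]$. Consider the Lipschitz function
$g(u)=u\sin\log|u|$, $g(0)=0$, and take $f=g(u)$, $\sigma^j=0$, $l=-hg(u)$ and
$\varphi=x$. Then $\J\equiv\xi$, so $\wh u=0$ is optimal. Moreover $p\equiv-1$
and $H\equiv0$, so all hypotheses of Theorem \ref{thm:main} hold, including the
existence of $H_u$. Yet replacing $\wh u(\theta)$ by $\varepsilon$ moves
$x(\theta+h)$ by $\varepsilon h\sin\log\varepsilon$, which has no derivative at
$\varepsilon=0$.
\end{remark}

\section{Sufficient conditions for optimality}\label{sec:suff}

Lemmas \ref{lem:adjoint} and \ref{lem:identity} do not use optimality. They also
give a sufficient condition of Mangasarian's type \cite{mangasarian}.

\begin{theorem}\label{thm:suff}
In Setting \ref{setting}, let (B1)--(B3) hold for an admissible pair
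$(\wh x,\wh u)$, and let $\varphi$ be convex. Suppose that, a.s.\ for each
$t\in\T$, the function $\cH(t,\cdot,\cdot)$ is concave on $\R^{2n}\times\cU(t)$
and $\wh u(t)$ maximizes $H(t,\cdot)$ over $\cU(t)$. Then $\wh u$ is optimal.
\end{theorem}

\begin{proof}
By \eqref{identity}, it suffices to show that $(\wh z(t),\wh u(t))$ a.s.\
maximizes $R(t,\cdot,\cdot)$. At $t_{N+1}$ this follows from concavity and
\eqref{flat}. Fix $t\in\T$ and omit it from the notation. Given
$(z,v)\in\R^{2n}\times\cU$, put
$v_\varepsilon=(\wh u+\varepsilon v)/(1+\varepsilon)\in\cU$. The maximum
condition, concavity and \eqref{flat} give, in turn,
\begin{align*}
(1+\varepsilon)R(\wh z,\wh u)\geq(1+\varepsilon)R(\wh z,v_\varepsilon)
&\geq\varepsilon R(z,v)+R(\wh z-\varepsilon(z-\wh z),\wh u)\\
&=\varepsilon R(z,v)+R(\wh z,\wh u)+o(\varepsilon).
\end{align*}
Subtract $R(\wh z,\wh u)$, divide by $\varepsilon$ and let
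$\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
Section 6 of \cite{am} asks instead for a convex Hamiltonian and a minimum. With
the sign convention \eqref{ham}, these have to be reversed as above. For
$f=\sigma^j=0$, $\varphi=0$, $l=u$ and $\cU(t)=[0,1]$, minimizing $H(t,v)=-v$
selects the worst control.
\end{remark}

\section{Application}\label{sec:app}

We consider a mean-field variant, with linear utility, of the production and
consumption model of \cite[Section 7]{am}. Let $n=r=d=1$, let the $w_h(t)$ be
independent $\mathcal{N}(0,h)$ variables, and let $\F_t$ be generated by the
$w_h(s)$ with $s<t$. The capital $x(t)$ and the consumption rate $u(t)\in[0,1]$
satisfy
\[
x(t+h)=x(t)+h\big(\E x(t)-u(t)\big)+\tfrac12x(t)w_h(t).
\]
Given weights $a_k>0$, the investor maximizes
$\E x(t_{N+1})+h\sum_{k=0}^Na_k\E u(t_k)$. Thus $f=y-u$, $\sigma=x/2$,
$l(t_k,z,u)=-ha_ku$ and $\varphi=-x$. These data are linear. They satisfy our
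assumptions as well as (A1)--(A4) of \cite{am}.

For every admissible pair, \eqref{bse} gives $q=0$ and $p(t_k)=(1+h)^{N+1-k}$.
Hence
\[
H_u(t_k,v)=h\big(a_k-(1+h)^{N-k}\big).
\]
By Theorems \ref{thm:main} and \ref{thm:suff}, an admissible control is optimal
if and only if it equals $1$ when $a_k>(1+h)^{N-k}$ and $0$ when
$a_k<(1+h)^{N-k}$.

Now omit the factor $h$ in front of $\E\{\wh f_y^{\intercal}[t]p(t+h)\}$ in
\eqref{bse}. The unique solution then has $q=0$ and $p(t_N)=2$, so
$H_u(t_{N-1},v)$ becomes $h(a_{N-1}-2)$. If $h\neq1$, choose $a_{N-1}$ strictly
between $1+h$ and $2$. The two expressions for $H_u(t_{N-1},v)$ have opposite
signs. Consequently every optimal control violates the altered form of
\eqref{max} at $t=t_{N-1}$, $v=1-\wh u(t_{N-1})$. This proves the claim in Remark
\ref{rem:compare}(iii).

\section{Conclusions}

For finite-horizon problems satisfying \eqref{w} and (B1)--(B3), the identity
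\eqref{identity} accounts for both optimality conditions:
\begin{itemize}
\item together with a pathwise Lipschitz bound, it gives the necessary condition
of \cite{am}, with the corrected adjoint equation and without a variational
equation;
\item together with concavity of $\cH$ and convexity of $\varphi$, it shows that
maximizing the Hamiltonian is sufficient.
\end{itemize}
Boundedness of the adjoint process comes from the global Lipschitz condition on
the data, which \cite{am} also imposes. Costs of faster growth are not covered
here.

\end{document}
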